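# LEFSCHETZ NUMBERS AND FIXED POINT SETS OF NONEXPANSIVE MAPPINGS ON FINITE UNIONS OF CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $T$ be a nonexpansive self-mapping of a union of $n$ weakly compact convex sets. Assume that these sets have normal structure or that the space is superreflexive. We prove that the Lefschetz number of $T$ equals the Euler characteristic of its fixed point set whenever that set is a finite, possibly empty, union of convex sets. In particular, a nonzero Lefschetz number forces a fixed point. If the space is also strictly convex, the formula always holds, and an iterate of $T$ is homotopic to a retraction onto the fixed point set of $T^m$, where $m$ depends only on $n$. The least such $m$ is doubly exponential in $n$, whereas $m=1$ serves for $\lambda$-firmly nonexpansive mappings.

*Keywords and phrases.* Nonexpansive mapping, $\lambda$-firmly nonexpansive mapping, Lefschetz number, normal structure, superreflexive space.

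*2020 Mathematics Subject Classification.* Primary 47H10; Secondary 46B20, 47H09, 55M20.

## 1. Introduction.

Let $C$ be a subset of a real Banach space $E$, and write $F(T)$ for the fixed point set of a mapping $T:C\to C$. Recall that $T$ is *nonexpansive* if it does not increase distances, and *$\lambda$-firmly nonexpansive*, where $0<\lambda<1$, if it satisfies the stronger condition
$$\|Tx-Ty\|\le\|(1-\lambda)(x-y)+\lambda(Tx-Ty)\|\quad\forall x,y\in C.\tag{1.1}$$

Suppose that $E$ is uniformly convex and $C$ is a finite union of nonempty bounded closed convex sets. Smarzewski [19] proved that (1.1) then forces a fixed point. Kim [12] approximated such points by Ishikawa iterations, under a hypothesis which keeps the iterates in $C$. Both authors point out that nonexpansiveness alone is insufficient: one may simply interchange two points. The obstruction in this example is topological. This leads us to ask what the topology of $C$ and $T$ determines about $F(T)$. Our answer is the formula
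$$\Lambda(T)=\chi(F(T)),\tag{1.2}$$
where $\Lambda$ is the Lefschetz number and $\chi$ is the Euler characteristic. The same formula is classical for isometries of compact Riemannian manifolds and for periodic simplicial mappings. Here $C$ need not be compact, and $T$ need not be invertible or weakly continuous.

Smarzewski's theorem has been extended in [2, 7, 11]. The work closest to ours is that of Nussbaum [16], who developed a fixed point index on unions of convex sets, and of Kuczumow, Reich, and Stachura [14]. The latter authors showed that a holomorphic mapping with nonzero Lefschetz number on such a union has approximate fixed points, and they deduced fixed point theorems for holomorphic and nonexpansive mappings. Approximate fixed points give fixed points when $I-T$ is demiclosed, so we claim no novelty for mere existence in uniformly convex spaces. For convex $C$, existence is due to Kirk [13] under normal structure and to OpenAI [18] in every reflexive space, and Bruck [6] showed that the fixed point sets in such settings are nonexpansive retracts.

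We begin by producing periodic points. We then prove (1.2) when the convex pieces are weakly compact with normal structure or $E$ is superreflexive, provided that $F(T)$ is a finite union of convex sets. This proviso is automatic in strictly convex spaces. It also holds when $F(T)$ is empty, and so we obtain a Lefschetz fixed point theorem without demiclosedness. In particular, contractible finite unions have the fixed point property in both settings. Our proof does not cover all reflexive spaces. Lastly, in strictly convex spaces, we deform an iterate of $T$ to a retraction onto a set of periodic points. It follows that, for bounded $C$, Kim's hypothesis makes the common fixed point set a strong deformation retract of $C$.

## 2. Preliminaries.

The closed ball with center $x$ and radius $r$ is denoted by $B(x,r)$. A bounded convex set has *normal structure* if each convex subset $D$ with more than one point contains a point $x$ with $\sup_{y\in D}\|x-y\|<\operatorname{diam}D$. A Banach space is *superreflexive* if and only if it has an equivalent uniformly convex norm [8].

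We call a set *polyconvex* if it is a finite, possibly empty, union of weakly compact convex sets. For a finite family $(A_i)$ and a nonempty index set $I$, put $A_I=\bigcap_{i\in I}A_i$. The *nerve* of the family is $\{I:A_I\ne\emptyset\}$.

Homotopies refer to the norm topology, and $H_*$ is rational singular homology. We use the following standard facts; see [10]. By Dugundji's extension theorem and the union theorem, polyconvex sets are absolute neighborhood retracts, and contractible ones are absolute retracts. A polyconvex pair $A\subset X$ has the homotopy extension property. If its inclusion is a homotopy equivalence, then $A$ is a strong deformation retract of $X$.

The Mayer–Vietoris sequence therefore applies to polyconvex sets and shows that their homology is finite dimensional. For a continuous self-mapping $T$ of such a set $X$, put
$$\Lambda(T)=\sum_q(-1)^q\operatorname{tr}\big(T_*|H_q(X)\big),\qquad\chi(X)=\Lambda(\mathrm{id}_X).$$
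Both numbers are zero if $X$ is empty.

The first lemma follows by induction from the gluing theorem for homotopy equivalences.

**Lemma 2.1** (see [5]). *Let $A_i'\subset A_i$, $1\le i\le n$, be polyconvex. If every inclusion $A'_I\subset A_I$ is a homotopy equivalence, then so is $\bigcup A'_i\subset\bigcup A_i$. This applies in particular if all the sets are convex and the two families have the same nerve.*

**Lemma 2.2** (compare [16]). *Let $(A_i)$ and $(A_i')$ be finite families of closed convex sets, and suppose that the nerve of the first is contained in the nerve of the second. Then there is a continuous $u:\bigcup A_i\to\bigcup A'_i$ with $u(A_i)\subset A'_i$ for all $i$.*

**Proof.** Define $u:A_I\to A'_I$ in order of decreasing $|I|$. When $I$ is reached, $u$ is given on the closed set $\bigcup_{J\supsetneq I}A_J$ and takes values in the convex set $A'_I$, which is nonempty if $A_I$ is. Extend it by Dugundji's theorem. The definitions agree on overlaps because $A_I\cap A_J=A_{I\cup J}$. $\square$

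**Lemma 2.3.** *Let $A=\bigcup_{a\in\Omega}A_a$ be a finite union of polyconvex sets, let $\pi$ be a permutation of $\Omega$, and let $T:A\to A$ be continuous with $T(A_a)\subset A_{\pi a}$. Then*
$$\Lambda(T)=\sum_{\emptyset\ne J=\pi J}(-1)^{|J|-1}\operatorname{sgn}(\pi|J)\,\Lambda(T|A_J).\tag{2.1}$$

**Proof.** The Mayer–Vietoris spectral sequence [4, Chapter VII] has $E^1_{pq}=\bigoplus_{|J|=p+1}H_q(A_J)$, with alternating indices, and converges to $H_*(A)$. The pair $(T,\pi)$ acts on it. Only the summands with $\pi J=J$ contribute to the trace, each with the factor $\operatorname{sgn}(\pi|J)$. Alternating traces are unchanged on passing to homology. $\square$

Finally, let $E$ be strictly convex and $T:C\to C$ nonexpansive. A point of a segment is determined by its distances from the endpoints. Hence $F(T)\cap D$ is convex for every convex $D\subset C$. Moreover, if $Q$ is a periodic orbit of $T$, the continuous function
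$$\varphi(x)=\sum_{p\in Q}\|x-p\|^2\tag{2.2}$$
is strictly convex on $E$ and satisfies $\varphi\circ T\le\varphi$ on $C$.

## 3. Periodic points.

Let $W=\bigcup_{i=1}^nW_i$ be nonempty, with each $W_i$ weakly compact and convex, and let $S:W\to W$ be nonexpansive. By Zorn's lemma there is a minimal tuple of closed convex sets $K_i\subset W_i$ whose union $K$ is nonempty and $S$-invariant. We discard the empty $K_i$.

If $D$ is closed and convex and $K\cap D$ is nonempty and invariant, then $K\subset D$. Thus a continuous convex function $\psi$ on $E$ with $\psi\circ S\le\psi$ on $K$ is constant on $K$. Also $K$ is separable. Indeed, start from one point, repeatedly add images and take convex hulls within the $K_i$, and then take closures. Minimality shows that this produces all of $K$.

We regard a Banach limit $\mu$ also as a finitely additive measure on $\mathbb N$. An *almost orbit* is a sequence $(b_j)$ in $K$, together with a Banach limit $\mu$, such that $b_{j+1}=Sb_j$ outside a $\mu$-null set. Orbit segments whose lengths tend to infinity yield an almost orbit: list them consecutively, and let $\mu$ be an ultrafilter limit of the averages over the segments.

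**Lemma 3.1.** *Let $((b_j),\mu)$ be an almost orbit and $\mu(A)>0$. There is an ultrafilter $\mathcal U$ containing $A$ such that $y\mapsto\lim_{\mathcal U}\|b_j-y\|$ is constant on each $K_i$.*

**Proof.** The convex function $\psi(y)=\mu_j\|b_j-y\|^2$ satisfies $\psi\circ S\le\psi$, so it is constant on $K$. For $y,z\in K_i$,
$$\Big\|b_j-\frac{y+z}2\Big\|^2\le\frac{\|b_j-y\|^2+\|b_j-z\|^2}2-\frac{(\|b_j-y\|-\|b_j-z\|)^2}4 .$$
Hence, for each $\eta>0$, the two distances differ by less than $\eta$ outside a null set. Take an ultrafilter containing $A$ and the complements of all null sets. $\square$

**Lemma 3.2.** *If each $W_i$ has normal structure, then $S$ has a periodic point.*

**Proof.** Take an orbit $(b_j)$ in $K$, a Banach limit $\mu$, and an index $i$ such that $A=\{j:b_j\in K_i\}$ has positive measure. By Lemma 3.1, $\lim_{\mathcal U}\|b_j-y\|=r$ for all $y\in K_i$, and the convergence is uniform on compact sets. If $r=0$, then $K_i$ is a single point which the orbit visits infinitely often, and we are done.

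Suppose $r>0$. We construct a diametral sequence (compare [15]). Given $u_1,\dots,u_l\in K_i$ at mutual distances less than $r$, put $u_{l+1}=(lb_j+u_1)/(l+1)$. For suitable $j\in A$, the mutual distances remain less than $r$, while
$$\operatorname{dist}\big(u_{l+1},\operatorname{co}\{u_1,\dots,u_l\}\big)\ge r-\frac{2r}{l+1}.$$
Then $\operatorname{co}\{u_l:l\ge1\}$ has diameter $r$, and all its points are diametral. This contradicts normal structure. $\square$

In the next proof, Step 1 is a version for orbits of the Goebel–Karlovitz lemma [9]. The idea in Step 3 of switching the leaves of a tree one at a time comes from [18].

**Lemma 3.3.** *If the space is superreflexive, then $S$ has a periodic point.*

**Proof.** We use induction on $n$. If $K$ is disconnected, a power of $S$ maps some component into itself, and that component has fewer pieces. So we may assume that $K$ is connected and is not a point. We normalize $\operatorname{diam}K=1$ and derive a contradiction.

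*Step 1.* We show that for every sequence $(u_j)$ in $K$ and every Banach limit $\mu$,
$$\lim_{N\to\infty}\ \sup_{x\in K}\ \frac1N\sum_{k=1}^N\mu_j\big(1-\|u_j-S^kx\|\big)=0.\tag{3.1}$$

Minimality gives $K\subset\overline{\operatorname{co}}\,S(K)$. Hence $\rho(y)=\sup_{x\in K}\|x-y\|$ satisfies $\rho\circ S\le\rho$, and so $\rho=1$ on $K$. For $c\in K$, put
$$e_N(c)=\sup_{x\in K}\frac1N\sum_{k=1}^N\big(1-\|c-S^kx\|\big).$$
If $e_N(c)\not\to0$, there are $r<1$ and an almost orbit with $\|b_j-c\|\le r$ on a set of positive measure. Lemma 3.1 and connectedness then give $\lim_{\mathcal U}\|b_j-y\|\le r$ for all $y\in K$. The weak limit $w\in K$ of $(b_j)$ along $\mathcal U$ has $\rho(w)\le r$, which is impossible. Thus $e_N\to0$ pointwise.

Since $K$ is separable, its weak topology is metrizable and has the same Borel sets as its norm topology. Let $\nu$ be the probability measure representing $f\mapsto\mu_jf(u_j)$ on weakly continuous functions. By weak lower semicontinuity of the norm, the supremum in (3.1) is at most $\int e_N\,d\nu$. This tends to zero by dominated convergence.

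*Step 2.* Let $\delta>0$. We find $\varepsilon\in(0,1)$, an almost orbit $((b_j),\mu)$, and indices $i(j)$ with $b_j\in K_{i(j)}$, having the following property. If $0<\eta\le\varepsilon$ and $N$ is large enough, then
$$\frac1N\sum_{k=1}^N\mu\{j:\operatorname{dist}(S^ku_j,K_{i(j+k)})\ge\eta\}\le\delta\tag{3.2}$$
for every sequence $(u_j)$ in $K$ with $\|u_j-b_j\|\le2\varepsilon$ for almost all $j$.

Let $h_\eta(x)$ be the number of indices $i$ with $\operatorname{dist}(x,K_i)<\eta$, and put $\alpha_N(\eta)=\min_{x\in K}\sum_{k=1}^Nh_\eta(S^kx)$. This sequence is superadditive, so $\gamma(\eta)=\lim_N\alpha_N(\eta)/N$ exists. As $\gamma$ is bounded and nondecreasing, we can choose $\varepsilon$ with $\gamma(3\varepsilon)<\gamma(\eta)+\delta$ for all $\eta>0$. Minimizing orbit segments give an almost orbit with $\mu_jh_{3\varepsilon}(b_j)=\gamma(3\varepsilon)$.

For almost all $j$, each index counted by $h_\eta(S^ku_j)$ is counted by $h_{3\varepsilon}(b_{j+k})$. For $j$ in the set in (3.2), the index $i(j+k)$ is counted only by the latter. Hence the left side of (3.2) is at most $\gamma(3\varepsilon)-\alpha_N(\eta)/N$, which is less than $\delta$ for large $N$.

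*Step 3.* Fix $L\ge1$, and consider the ordered tree of height $L$ in which each inner vertex has $n+1$ children. Order the vertices depth first, with each vertex preceding its descendants. A *pattern* at $v$ is a binary subtree running from $v$ to the leaves, with each leaf marked *on* or *off*. Let $M$ be the total number of patterns at all vertices. Apply Step 2 with $\delta=1/(4M)$, and put
$$\eta=\frac{\varepsilon}{2^{L+1}(L+2)}.$$

Fix points $a_i\in K_i$. Fix also maps $\pi_j:K\to K_{i(j)}$ which are the identity on $K_{i(j)}$, move each point at distance less than $\eta$ from $K_{i(j)}$ by less than $\eta$, and send all other points to $b_j$.

Give each nonroot vertex $v$ a *delay* $k_v$, chosen independently and uniformly from $\{1,\dots,N_v\}$. The numbers $N_v$ are specified below. Let $m_v$ be the sum of the delays on the path from the root to $v$.

For each pattern $\sigma$ we define points $u_\sigma(j)\in K$ for all large $j$. At a leaf, $u_\sigma(j)$ is $b_j$ if the leaf is off, and $(1-\varepsilon)b_j+\varepsilon a_{i(j)}$ if it is on. If $\sigma$ consists of patterns $\tau,\tau'$ at children $w,w'$, put
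$$u_\sigma(j)=\tfrac12\pi_jS^{k_w}u_\tau(j-k_w)+\tfrac12\pi_jS^{k_{w'}}u_{\tau'}(j-k_{w'}).\tag{3.3}$$
For almost all $j$, we have $\|u_\sigma(j)-b_j\|\le\varepsilon+L\eta\le2\varepsilon$, and a term in (3.3) whose leaves are all off equals $b_j/2$.

Next, put $Y_v=\{a_1,\dots,a_n\}$ at a leaf. At an inner vertex, let $Y_v$ consist of those midpoints $\frac12(S^{k_w}y+S^{k_{w'}}y')$ which belong to $K$, where $w\ne w'$ are children of $v$, $y\in Y_w$, and $y'\in Y_{w'}$. The size of $Y_v$ is bounded in terms of $n$ and $L$. Both $Y_v$ and the sequences $u_\sigma$ at $v$ depend only on the delays of proper descendants of $v$.

We choose the $N_v$ so that the following two conditions hold with positive probability, where $j$ is measured by $\mu$.

(i) For each vertex $w$ with parent $v$ and each pattern $\tau$ at $w$, the point $S^{k_w}u_\tau(j-m_w)$ is at distance less than $\eta$ from $K_{i(j-m_v)}$.

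(ii) For each nonroot $v$, each $y\in Y_v$, and each pattern $\sigma$ at the root whose on-leaves all precede $v$, we have $\|u_\sigma(j)-S^{m_v}y\|>1-\eta$.

By (3.2) and shift invariance, (i) fails with probability at most $M\delta=1/4$ if all the $N_v$ are large. For (ii), choose the $N_v$ in the order of the vertices. Up to a null set, the sequence $u_\sigma$ in (ii) is determined by the delays of vertices preceding $v$. It is therefore one of finitely many sequences known before $N_v$ is chosen. Also $S^{m_v}y=S^{k_v}x$, where $x\in K$ does not depend on $k_v$. By (3.1) and Markov's inequality, a large $N_v$ makes the probability that (ii) fails at $v$ as small as we wish.

Fix delays and an index $j$ satisfying (i) and (ii). At each leaf put $y_v=a_{i(j-m_v)}$, and proceed towards the root as follows. Among the $n+1$ points $S^{k_w}y_w$ belonging to the children of $v$, two lie in the same $K_i$. Retain these two children, and let $y_v\in Y_v$ be the midpoint of their two points. This selects a binary tree.

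Let $X_t$, $0\le t\le2^L$, be $u_\sigma(j)$ for the pattern on this tree in which exactly the first $t$ leaves are on. By (i), every map $\pi_{j-m_v}$ used in its evaluation moves its argument by less than $\eta$. Thus (3.3) gives
$$\|X_t-X_{t-1}\|\le2^{-L}\varepsilon+2\eta.\tag{3.4}$$

Suppose that a nonroot vertex $v$ of this tree has depth $l$ and leaves $s+1,\dots,t$. In the evaluation of $X_t$, the point at $v$ is within $1-\varepsilon+(L-l)\eta$ of $y_v$. Each of the remaining $l$ steps applies a power of $S$, makes an error less than $\eta$, and averages with a point of $K$. Together with (ii), this gives
$$\|X_t-S^{m_v}y_v\|\le1-2^{-l}\varepsilon+L\eta,\qquad\|X_s-S^{m_v}y_v\|>1-\eta.\tag{3.5}$$

Put $z_v=2^l(X_t-X_s)/\varepsilon$, including at the root. Each inner $z_v$ is the midpoint of the vectors at its children, and $\|z_v\|\le2$ by (3.4). If $v$ has a left sibling $v'$ with leaves $r+1,\dots,s$, then (3.5) and $\|X_r-S^{m_v}y_v\|\le1$ give
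$$\|z_v-z_{v'}\|=\frac{2^{l+1}}\varepsilon\Big\|\frac{X_r+X_t}2-X_s\Big\|\ge1-\frac{2^L(L+2)\eta}\varepsilon=\frac12 .$$
In an equivalent uniformly convex norm, one of the two children therefore has norm exceeding that of the parent by a positive constant independent of $L$. For large $L$ this contradicts $\|z_v\|\le2$. $\square$

## 4. Lefschetz theorems.

Throughout this section, $C=\bigcup_{i=1}^nC_i$ is a union of nonempty weakly compact convex subsets of $E$, the mapping $T:C\to C$ is nonexpansive, and one of the following conditions holds:

(A) every $C_i$ has normal structure;

(B) $E$ is superreflexive;

(C) $E$ is strictly convex and $T$ has a periodic point.

These conditions are used only through the next lemma.

**Lemma 4.1.** *Let $T$ act coordinatewise on $C^N$. Every nonempty invariant polyconvex set $W\subset C^N$ contains a periodic point.*

**Proof.** Give $E^N$ the maximum norm. Under (B), apply Lemma 3.3.

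Under (A), subdivide $W$ so that each convex piece lies in a product of sets $C_i$. Such a product has normal structure (compare [3]). Indeed, in a convex subset of diameter $d>0$ we can choose, for each coordinate, a point whose radius in that coordinate is less than $d$. The average of these points is not diametral. Now apply Lemma 3.2.

Under (C), take $\varphi$ from (2.2). The strictly convex function $\sum_j\varphi(x_j)$ has a nonempty finite set of minimizers on $W$, and $T$ maps this set into itself. $\square$

Let $\mathcal K$ be the family of $T$-invariant sets of the form $C\cap D$, with $D$ closed and convex. For $K\in\mathcal K$, write $K_i=K\cap C_i$. The following lemma locates periodic points near the places where two such sets differ topologically.

**Lemma 4.2.** *Let $L\subset K$ belong to $\mathcal K$, and suppose that $\Lambda(T|L)\ne\Lambda(T|K)$. Put $Y=\bigcup\{K_I:L_I=\emptyset\}$. Then, for every $\rho>0$, there is a periodic point $p\in K$ such that $B(p,\rho)$ meets $Y$.*

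**Proof.** By the exact sequence of the pair, $T_*$ is not nilpotent on $H_*(K,L)$. Thus $V_0=\bigcup_k\ker T_*^k$ is a proper subspace, and $T_*^{-1}V_0=V_0$. For $x\in K^N$, put
$$U(x)=K\cap\bigcup_{j=1}^NB(x_j,\rho),$$
and let $V(x)$ be the image of $H_*(U(x),U(x)\cap L)$ in $H_*(K,L)$. Since chains have compact support, the set
$$W=\{x\in K^N:V(x)\not\subset V_0\}$$
is nonempty for some $N$. Nonexpansiveness gives $T_*V(x)\subset V(Tx)$, so $W$ is invariant.

We claim that $W$ is polyconvex. Let $\mathcal N(x)$ be the nerve of the family consisting of all the sets $K_i\cap B(x_j,\rho)$ and $L_i\cap B(x_j,\rho)$. If $\mathcal N(x)\subset\mathcal N(x')$, Lemma 2.2 gives a map $u:U(x)\to U(x')$ which respects this family. The segment from $z$ to $u(z)$ lies in $K$, and it lies in $L$ when $z\in L$. Hence $V(x)\subset V(x')$. It follows that $W$ is a finite union of sets of the form $\{x\in K^N:\mathcal N(x)\supset\mathcal N_0\}$.

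Each such set is cut out of $K^N$ by conditions $G\cap\bigcap_{j\in J}B(x_j,\rho)\ne\emptyset$, where $G$ is a fixed weakly compact convex set. These conditions are convex in $x$, and they are closed by weak compactness of $G$. This proves the claim.

By Lemma 4.1, $W$ contains a periodic point $x$. Suppose that $U(x)$ misses $Y$. Then $L_I\neq\emptyset$ whenever $K_I$ meets $U(x)$. Lemma 2.2 gives $u:U(x)\to L$ sending each $K_i\cap B(x_j,\rho)$ into $L_i$. Again the segment from $z$ to $u(z)$ lies in $K$, and in $L$ when $z\in L$. Hence $V(x)=0$, contrary to $x\in W$. So one of the periodic points $x_j$ has the required property. $\square$

We can now prove the main result.

**Theorem 4.3.** *Let $C$ be a finite union of nonempty weakly compact convex sets, let $T:C\to C$ be nonexpansive, and assume* (A), (B), *or* (C). *If $F(T)$ is a finite, possibly empty, union of convex sets, then $\Lambda(T)=\chi(F(T))$.*

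**Proof.** Since $F=F(T)$ is closed, we may write it as a finite union of weakly compact convex sets $F_l$. For $K\in\mathcal K$, put
$$\Delta(K)=\Lambda(T|K)-\chi(F\cap K),$$
and suppose that $\Delta(C)\ne0$.

Consider a chain in $\mathcal K$ on which $\Delta\ne0$. By weak compactness, the nerves of $(K\cap C_i)$ and $(K\cap F_l)$ for its intersection agree with those for some member of the chain. By Lemma 2.1, $\Delta$ is nonzero on the intersection. Zorn's lemma therefore gives a minimal $K\in\mathcal K$ with $\Delta(K)\ne0$. This set is neither empty nor a single point, so $d=\operatorname{diam}K>0$.

Let $P$ be the set of periodic points in $K$, which is nonempty by Lemma 4.1. For $p\in P$, put
$$r(p)=\max_{k\ge0}\ \sup_{x\in K}\|x-T^kp\|\ \ge\ d/2 .$$
For a nonempty finite union $Q\subset P$ of orbits, put
$$\psi_Q(x)=\sum_{p\in Q}\big(\|x-p\|-r(p)\big).$$
This function is convex and continuous, its summands are nonpositive on $K$, and $\psi_Q\circ T\le\psi_Q$. We claim that
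$$\sup_K\psi_Q=0.\tag{4.1}$$

Otherwise there is $\eta>0$ such that the sets $A_p=K\cap B(p,r(p)-\eta)$, $p\in Q$, cover $K$. They satisfy $T(A_p)\subset A_{Tp}$. If $J\subset Q$ is nonempty and invariant, then $A_J\in\mathcal K$. Since $J$ contains a whole orbit, the definition of $r$ shows that $A_J\ne K$. Thus $\Delta(A_J)=0$. Apply (2.1) to the sets $A_p$ and to the sets $F\cap A_p$, on which $T$ is the identity. Subtraction gives $\Delta(K)=0$, a contradiction. This proves (4.1).

Call $y\in K$ *remote* if $\|y-p\|=r(p)$ for every $p\in P$. A remote point is at distance at least $d/2$ from $P$; in particular, it is not fixed. Choose a nonremote point in each $K_I$ which contains one. Choose also a point in each nonempty intersection of sets $K\cap F_l$.

None of these finitely many points is remote. Hence there are $Q$ and $t<0$ such that $\psi_Q\le t$ at all of them. The set $L=K\cap\{\psi_Q\le t\}$ belongs to $\mathcal K$, and $L\ne K$ by (4.1). Therefore $\Delta(L)=0$. On the other hand, $\chi(F\cap L)=\chi(F\cap K)$ by Lemma 2.1. Consequently $\Lambda(T|L)\ne\Lambda(T|K)$.

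If $L_I=\emptyset$, then every point of $K_I$ is remote. So the set $Y$ in Lemma 4.2 consists of remote points. That lemma, with $\rho=d/3$, gives a contradiction. $\square$

**Corollary 4.4.** *Assume* (A) *or* (B). *If $\Lambda(T)\ne0$, then $T$ has a fixed point. If $F(T)$ is finite, it has exactly $\Lambda(T)$ points. In particular, if $C$ is contractible, every nonexpansive self-mapping of $C$ has either exactly one fixed point or infinitely many.*

**Corollary 4.5.** *Let $E$ be strictly convex, and assume* (A), (B), *or* (C). *Then*
$$\Lambda(T)=\chi(F(T))=\sum_{I:\ F(T)\cap C_I\ne\emptyset}(-1)^{|I|-1}.$$
*In particular, this holds for every nonexpansive self-mapping of a finite union of nonempty bounded closed convex subsets of a uniformly convex space.*

**Proof.** The sets $F(T)\cap C_i$ are convex. Apply Theorem 4.3 and inclusion–exclusion. $\square$

**Remark 4.6.** Weak compactness alone is insufficient, even for $n=1$ [1]. Also, for contractible $C$, the equation $\chi(F(T))=1$ is the only general restriction on the homotopy type of the polyconvex set $F(T)$. By Oliver [17], every finite complex of Euler characteristic one is, up to homotopy, the fixed point set of a simplicial $\mathbb Z/6$-action on a finite contractible complex. Placing the vertices at orthonormal vectors makes this action isometric.

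## 5. Retraction theorems.

In a strictly convex space, much more than the Euler characteristic is determined once we pass to a suitable iterate. By Lemma 4.1, the periodic point required below exists under (A) or (B).

**Theorem 5.1.** *Let $C$ be a union of $n$ weakly compact convex subsets $C_i$ of a strictly convex Banach space, and let $T:C\to C$ be nonexpansive with a periodic point. Put $\nu=4^n$ and $m=(\nu!)^\nu$. Then some iterate of $T^m$ is homotopic, relative to $F(T^m)$, to a retraction of $C$ onto $F(T^m)$.*

**Proof.** Put $S=T^m$ and $P=F(S)$, and take $\varphi$ from (2.2). For $S$-invariant polyconvex sets $A\subset X$, write $X\searrow A$ if some $S^N|X$ is homotopic in $X$, relative to $A$, to a map into $A$. Composition of homotopies shows that this relation is transitive. It holds whenever $A\subset X$ is a homotopy equivalence.

For a closed convex set $D$, put
$$K=C\cap D,\qquad G_i=C_i\cap D,\qquad G_{n+i}=G_i\cap P\quad(1\le i\le n).$$
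All $2n$ sets $G_i$ are convex. We prove the following assertion by induction on $k\le\nu$.

*If the nerve of $(G_i)$ has at most $k$ elements, $K$ is invariant under $R=T^q$, and $q(\nu!)^k$ divides $m$, then $K\searrow K\cap P$.*

The theorem is the case $D=E$, $q=1$, $k=\nu$. The case $k=0$ is trivial, so let $k\ge1$.

Call the unique minimizer of $\varphi$ on each nonempty $G_J$ a *critical point*. There are at most $\nu$ such points. The $R$-invariant sets
$$X_t=(K\cap\{\varphi\le t\})\cup(K\cap P)$$
equal $K\cap P$ for small $t$ and $K$ for large $t$. By Lemma 2.1, $X_t\searrow X_s$ if $(s,t]$ contains no critical value. It remains to show that $X_t\searrow X_s$ when $t$ is a critical value and $s<t$ is close to $t$.

Let $Z$ be the set of critical points at level $t$. The $R$-orbit of a point $x\in Z$ either leaves $Z$ or becomes periodic inside $Z$. We can therefore choose a point $y=R^jx$ for which one of the following holds:

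(a) $\varphi(y)<t$;

(b) $\varphi(y)=t$ and $y$ is not critical;

(c) $y\in Z$ and $R^ly=y$ for some $1\le l\le\nu$.

For the finitely many points $z=x,y$ so obtained, put $B_z=K\cap B(z,\varepsilon)\cap\{\varphi\le t\}$. Choose $\varepsilon$ so small that the balls centered in $Z$ are disjoint, each $B(z,\varepsilon)$ meets only those $G_i$ which contain $z$, and $\sup_{B_y}\varphi<t$ in case (a).

Then choose $s<t$ above all smaller critical values, and so close to $t$ that $B_y\subset X_s$ in case (a). By convexity we can also arrange that
$$z\in G_J,\quad\min_{G_J}\varphi<t\quad\Longrightarrow\quad G_J\cap B(z,\varepsilon)\cap\{\varphi\le s\}\ne\emptyset.\tag{5.1}$$

We first show that $X'=X_s\cup\bigcup_{x\in Z}B_x$ is a strong deformation retract of $X_t$. For $i\le n$, put
$$H_i=G_i\cap\{\varphi\le t\},\qquad H_i'=H_i\cap\Big(\{\varphi\le s\}\cup\bigcup_{x\in Z}B(x,\varepsilon)\Big).$$
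For $i>n$, put $H_i=H'_i=G_i$. These two families have unions $X_t$ and $X'$.

Suppose that $H_J\ne\emptyset$ and that $J$ contains an index at most $n$. If $\min_{G_J}\varphi=t$, then $H_J=H'_J$ is a single point. Otherwise, by (5.1), $H'_J$ is the union of a nonempty convex set and pairwise disjoint convex sets which meet it. Hence $H_J'$ is contractible, and Lemma 2.1 applies.

It now suffices to deform some $S^N|B_x$ into $X_s$, within $X_t$ and relative to $B_x\cap X_s$, for each $x\in Z$. Since the $B_x$ are disjoint, these homotopies can be glued. The mapping $R^j$ sends $(B_x,B_x\cap X_s)$ into $(B_y,B_y\cap X_s)$. Thus it is enough to deform some power of $R$ on $B_y$ in this way. Composing with further powers of $R$ then gives a common power of $S$.

In case (a) there is nothing to do. In case (b), put $J=\{i:y\in G_i\}$. Since $y$ is not critical, (5.1) supplies a point about which both $B_y$ and $B_y\cap X_s$ are star-shaped. The second set is therefore a strong deformation retract of the first.

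In case (c), $ql$ divides $m$, so $y\in P$. The set $L=B_y\cap\{\varphi\le s\}$ is $R^l$-invariant and misses a set $G_J$ whose minimizer is $y$. Its nerve consequently has at most $k-1$ elements. Since $ql(\nu!)^{k-1}$ divides $m$, the induction hypothesis gives $L\searrow L\cap P$.

Put $M=B_y\cap X_s=L\cup(B_y\cap P)$. By gluing, some $S^N|M$ is homotopic in $M$ to a map into $B_y\cap P$, which is star-shaped about $y$. So $S^N|M$ is null-homotopic in $M$, and it extends to a map $u:B_y\to M$. The set $B_y$ is also star-shaped about $y$, and hence is an absolute retract. Therefore $S^N|B_y$ and $u$ are homotopic in $B_y$ relative to $M$. This completes the induction. $\square$

We return to the mappings considered by Smarzewski and Kim.

**Corollary 5.2.** *Let $E$ be strictly convex, let $C$ be a nonempty polyconvex set, and let $T:C\to C$ be $\lambda$-firmly nonexpansive. Assume* (A), (B), *or* (C). *Then some iterate of $T$ is homotopic, relative to $F(T)$, to a retraction onto $F(T)$. In particular, if $C$ is connected or contractible, then so is $F(T)$.*

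**Proof.** Periodic points of $T$ are fixed; see [2, 19]. Indeed, along a periodic orbit the vectors $T^{k+1}x-T^kx$ have equal norms. By (1.1) and strict convexity they coincide, and their sum over a period is zero. Thus $F(T^m)=F(T)$, and Theorem 5.1 applies. $\square$

**Corollary 5.3.** *Let $C$ be a polyconvex subset of a strictly convex Banach space, and let $T,S:C\to C$ be nonexpansive with a common fixed point. Suppose, as in* [12], *that the points $sTx+(1-s)x$ and*
$$U_{s,t}x=tT(sTx+(1-s)x)+(1-t)Sx$$
*belong to $C$ for all $x\in C$ and $s,t\in(0,1)$. Then $F(T)\cap F(S)$ is a strong deformation retract of $C$.*

**Proof.** Since $C$ is closed, the hypothesis extends to $s,t\in[0,1]$. The nonexpansive mapping $U=U_{1/2,1/2}$ is homotopic to $U_{0,1}=T$, and hence to the identity, relative to $F(T)\cap F(S)$.

Let $w$ be a common fixed point and $x$ a periodic point of $U$. Then
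$$\|x-w\|=\|Ux-w\|\le\tfrac12\big\|\tfrac12(x+Tx)-w\big\|+\tfrac12\|Sx-w\|\le\|x-w\|.$$
Strict convexity gives $Tx=x$. Hence $Ux=(x+Sx)/2$, and strict convexity also gives $Sx=x$. Thus $F(U^m)=F(T)\cap F(S)$. Apply Theorem 5.1 to $U$. $\square$

Although we have not optimized $m$, its doubly exponential size cannot be avoided.

**Theorem 5.4.** *For each prime $p$, there are a union $C$ of at most $3\lceil\log_2p\rceil+1$ convex polytopes in $\mathbb R^p$ and a Euclidean isometry $T:C\to C$ of order $p$ for which the conclusion of Theorem 5.1 fails unless $p$ divides $m$. Consequently, the least $m=m(n)$ valid throughout Theorem 5.1 satisfies $c_1n\le\log\log m(n)\le c_2n$ for all large $n$, with absolute constants $c_1,c_2>0$.*

**Proof.** For nonzero $d\in\mathbb Z/p$, let $c(d)$ be the least integer $c\ge0$ such that $2^cd/p$ is at distance at least $1/3$ from $\mathbb Z$. Repeated doubling shows that $c(d)<\log_2p$. The nonempty sets $\Sigma_c=\{d:c(d)=c\}$ partition the nonzero residues into $r\le\lceil\log_2p\rceil$ classes. Put $\theta=1/(2r)$ and $\eta=\theta/2$.

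Let $\Delta$ be the standard simplex with coordinates indexed by $\mathbb Z/p$, and let $T$ be the cyclic shift. Define
$$B=\{x\in\Delta:\max_kx_k\le1-\eta\},$$
$$A_{k,c}=\Big\{x\in\Delta:x_k\ge1-\eta,\ \sum_{d\in\Sigma_c}x_{k+d}\le\theta(1-x_k)\Big\}.$$
The set $C=B\cup\bigcup_{k,c}A_{k,c}$ is $T$-invariant, and $F(T)$ consists of the barycenter of $\Delta$.

For each $c$, divide the residues $k$ into three classes according to the third of $[0,1)$ containing the fractional part of $2^ck/p$. Let $V$ be one of these classes. If $k,l\in V$ are distinct, then $l-k\notin\Sigma_c$. So every $x\in A_{l,c}$ satisfies
$$\sum_{d\in\Sigma_c}x_{k+d}\le\eta\le\theta(1-x_k).$$
Hence, for every $k\in V$, the second inequality defining $A_{k,c}$ holds throughout $\operatorname{co}\bigcup_{l\in V}A_{l,c}$. A point of this hull outside $B$ has $x_k>1-\eta$ for some $k\in V$, and thus belongs to $A_{k,c}$. It follows that $C$ is the union of $B$ and at most $3r$ such hulls.

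The $p$ sets $\bigcup_cA_{k,c}$ are disjoint, and each is star-shaped about a vertex of $\Delta$. Each meets $B$ in the union of the $r$ convex sets $A_{k,c}\cap\{x_k=1-\eta\}$. Every proper subfamily of these has a common point, obtained by placing the remaining mass $\eta$ in an omitted class. The whole family has none, since $r\theta<1$. Inclusion–exclusion gives
$$\chi(C)=1+(-1)^{r-1}p\ne1.$$
If $p\nmid m$, then $F(T^m)$ is a point. The conclusion of Theorem 5.1 would make a homeomorphism of $C$ homotopic to a constant, which is impossible.

Thus $m(n)$ is divisible by every prime up to $2^{\lfloor(n-1)/3\rfloor}$. Chebyshev's estimate for the product of the primes gives the lower bound, and Theorem 5.1 gives the upper bound. $\square$
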